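# A Short Proof of a Corrected Guarantee for Online Virtual Machine Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hao, Kodialam, Lakshman and Mukherjee proposed an online algorithm for placing virtual machines in a distributed cloud. Their main theorem states that, for small requests, it earns a fraction $(e-1)/e$ of the optimal revenue and keeps every utilization below an explicit logarithm. We analyze the same algorithm with two chains of inequalities, using no dual program and no limiting approximation. The first chain proves the revenue guarantee for requests of any size. The second proves their utilization formula for small requests, under a stronger normalization of revenues than theirs. This correction cannot be avoided: under the original normalization the theorem is false, and no deterministic online algorithm meets its guarantee. Under that normalization, our bound exceeds theirs by at most an additive logarithmic term, which vanishes when there is one resource and requests are not split across locations.**

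## I. Introduction

A provider that runs many data centers must decide, as each request for virtual machines (VMs) arrives, whether to accept it and where to place it. Hao, Kodialam, Lakshman and Mukherjee [7] make these decisions with prices. Their *Online VM Allocator* finds the cheapest permitted placement, accepts the request if its revenue exceeds that cost, and raises the prices of the resources used.

Theorem 4.1 of [7] asserts that, for small requests, this algorithm earns at least $(e-1)/e$ of the offline optimum with utilization at most

$$
B_0=\ln\left(1+(e-1)\frac{\overline L\,\overline P}{\underline G\,|R|}\right).
$$

Here $\overline L$ is the longest duration, $\overline P$ is the largest revenue per VM and slot, $\underline G$ is the smallest resource requirement of a VM, and $|R|$ is the number of resources. The value of $B_0$ depends on the unit of revenue. In [7] the unit is chosen so that the revenue of a VM is at least $|R|$ times each of its requirements.

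This paper gives a shorter analysis of that algorithm. Its main points are the following.

**One chain for each guarantee:** For revenue, we replace the value of each request by its cheapest cost and telescope. For utilization, we observe that a shifted price compounds. Nothing from [7] or elsewhere is assumed.

**Requests of any size:** The revenue ratio needs no smallness assumption. The utilization bound has an explicit error term that vanishes for small requests.

**A necessary correction:** We do not prove the bound $B_0$ under the normalization of [7], because it is false there. With two resources, the algorithm can reach utilization about $1.49$ when $B_0=1$. We prove $B_0$ for small requests when the factor $|R|$ in the normalization is replaced by $S|R|^2$. The parameter $S$ measures how finely a request can be split across locations, and equals $1$ for unsplit requests. No smaller factor suffices. If the original normalization is kept, our bound for small requests is at most $B_0+\ln(S|R|)$.

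We first describe the model and the algorithm (Sections II and III) and then give the proof (Section IV). Two examples, on which the proof does not depend, show that the correction is forced (Section V). Earlier proofs and the ideas borrowed from them are discussed last (Section VI).

## II. Problem Definition

The model is that of [7], and all index sets are finite. A *cell* $j=(i,r,t)$ consists of a location $i$, a resource $r\in R$ and a time slot $t$. It has capacity $c_j>0$. In each slot, a VM of class $k$ uses $g(k,r)>0$ units of resource $r$ and earns $p(k)>0$.

Request $\ell$ asks for $N(\ell,k)$ VMs of each class $k$, with $N(\ell)\ge1$ VMs in total, during a set $T(\ell)$ of $L(\ell)\ge1$ slots. Its revenue is

$$
v_\ell=L(\ell)\sum_k N(\ell,k)p(k).
$$

It comes with a nonempty set $\mathcal P_\ell$ of permitted mappings. Mapping $P$ puts $A(P,\ell,i,k)$ of the class $k$ VMs at location $i$, so $\sum_i A(P,\ell,i,k)=N(\ell,k)$. For a cell $j=(i,r,t)$ with $t\in T(\ell)$, define the *load* and the *revenue share*

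$$
a_j(\ell,P)=\sum_k A(P,\ell,i,k)\,g(k,r),\qquad
b_j(\ell,P)=\frac1{|R|}\sum_k A(P,\ell,i,k)\,p(k).
$$

Both are zero if $t\notin T(\ell)$. We omit $(\ell,P)$ when it is clear, and take dot products over cells.

As in [7], let $\overline L=\max_\ell L(\ell)$, $\overline P=\max_k p(k)$ and $\underline G=\min_{k,r}g(k,r)$. We use three more parameters, none of which the algorithm needs to know.

- The *size* $\varepsilon$ is the largest value of $a_j(\ell,P)/c_j$. Small requests correspond to $\varepsilon\to0$.
- The *scale* is $\kappa=\min_{k,r}p(k)/(|R|\,g(k,r))$. The normalization of [7] gives $\kappa\ge1$.
- The *spread* $S$ is the least number such that every permitted mapping of every request $\ell$ puts at least $N(\ell)/S$ VMs at each location it uses. Thus $1\le S\le\max_\ell N(\ell)$.

Every permitted mapping satisfies

$$
\sum_j b_j=v_\ell,\qquad b_j\ge\kappa a_j,\qquad
\frac{v_\ell}{a_j}\le\frac{S\,\overline L\,\overline P}{\underline G}\quad\text{if }a_j>0. \tag{1}
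$$

The first two facts are immediate from the definitions. The third holds because $v_\ell\le\overline L\,\overline P N(\ell)$, while a positive load is at least $\underline G N(\ell)/S$.

### A. Offline Benchmark

Let $Z^*$ be the best revenue of a fractional offline allocation. That is, $Z^*$ is the maximum of $\sum_\ell v_\ell\sum_P X^\ell_P$ over $X\ge0$ with

$$
\sum_{P\in\mathcal P_\ell}X^\ell_P\le1\quad\forall\ell,\qquad
\sum_\ell\sum_{P\in\mathcal P_\ell}a_j(\ell,P)X^\ell_P\le c_j\quad\forall j. \tag{2}
$$

In particular, $Z^*$ is at least the integral optimum.

### B. Performance Guarantee

Let $Z_{ON}$ be the online revenue. The *utilization* $U_j$ is the total online load on cell $j$ divided by $c_j$.

*Definition 2.1:* An online algorithm is $[\beta,\mu]$-competitive if, on every input, $Z_{ON}\ge\beta Z^*$ and $U_j\le\mu$ for all $j$. The bound $\mu$ may depend on the parameters of the input.

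## III. Online VM Allocation Algorithm

Figure 1 shows the algorithm of [7] in this notation, with $\gamma=1/(e-1)$. We omit the step that records a dual variable for each request, since it affects no decision. Prices are nonnegative and never decrease.

> **Online VM Allocator**
>
> Start with price $\delta_j=0$ on every cell. When request $\ell$ arrives:
>
> 1. Compute $m_\ell=\min_{P\in\mathcal P_\ell}a(\ell,P)\cdot\delta$ and a minimizer $P^*$.
> 2. If $v_\ell\le m_\ell$, reject the request.
> 3. Otherwise accept it with mapping $P^*$ and, for every cell $j$, set
>
> $$\delta_j\leftarrow\delta_j+\frac{a_j(\ell,P^*)\,\delta_j+\gamma\, b_j(\ell,P^*)}{c_j}.$$

Fig. 1. The allocator of Hao et al. [7].

## IV. Approximation Guarantee

We use the price update twice. Summed over all cells it bounds the revenue, and followed at one cell it bounds the utilization.

### A. Revenue

Let $X$ be optimal in (2), and put $x_\ell=\sum_P X^\ell_P\in[0,1]$. Let $y_\ell$ be $1$ if the algorithm accepts $\ell$ and $0$ otherwise. With $\hat\delta$ denoting the final prices,

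$$
Z^*-Z_{ON}=\sum_\ell(x_\ell-y_\ell)v_\ell
\;\le\;\sum_\ell(x_\ell-y_\ell)m_\ell
\;\le\;c\cdot\hat\delta-\sum_\ell y_\ell m_\ell
\;=\;\gamma Z_{ON}. \tag{3}
$$

- The first inequality holds term by term. If $v_\ell>m_\ell$ then $x_\ell-y_\ell\le0$, and otherwise $x_\ell-y_\ell\ge0$.
- For the second, prices only rise, so $m_\ell\le a(\ell,P)\cdot\hat\delta$ for every $P\in\mathcal P_\ell$. Multiply by $X_P^\ell$, sum, and apply the capacity constraints in (2).
- The last equality holds because $c\cdot\delta$ starts at zero, and accepting $\ell$ raises it by $a\cdot\delta+\gamma\sum_jb_j=m_\ell+\gamma v_\ell$.

Hence $Z^*\le(1+\gamma)Z_{ON}=\frac e{e-1}Z_{ON}$.

### B. Utilization

Fix a cell $j$ that the algorithm uses. Let $u_1,\dots,u_n\in(0,\varepsilon]$ be the values of $a_j/c_j$ for the accepted requests that use it, in order of arrival. The shifted price $\delta_j+\gamma\kappa$ starts at $\gamma\kappa$. Since $b_j\ge\kappa a_j$, the $h$-th of these requests multiplies it by at least $1+u_h$.

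The last of them, say $\ell$, was accepted, so the price $\delta_j$ that it found on arrival satisfies $a_j\delta_j\le m_\ell<v_\ell$. By (1),

$$
\prod_{h<n}(1+u_h)\;\le\;1+\frac{\delta_j}{\gamma\kappa}\;<\;1+(e-1)\frac{S\,\overline L\,\overline P}{\kappa\,\underline G}. \tag{4}
$$

Let $B$ be the logarithm of the right side. Since $\ln(1+u_h)\ge u_h/(1+u_h)\ge u_h/(1+\varepsilon)$, we get

$$
U_j=\sum_{h<n}u_h+u_n\le(1+\varepsilon)B+\varepsilon .
$$

This completes the proof of the following theorem.

*Theorem 4.1:* In the model of Section II, the Online VM Allocator is $\left[\frac{e-1}{e},\,(1+\varepsilon)B+\varepsilon\right]$-competitive, where

$$
B=\ln\left(1+(e-1)\frac{\overline L\,\overline P}{\underline G\,|R|}\cdot\frac{S|R|}{\kappa}\right).
$$

In particular, if $p(k)\ge S|R|^2g(k,r)$ for all $k$ and $r$, then $B\le B_0$, and the guarantee $\left[\frac{e-1}e,B_0\right]$ holds in the limit $\varepsilon\to0$.

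The theorem and its proof relate to the statements in [7] as follows.

- *Choice of unit.* Multiplying every $p(k)$ by one positive constant multiplies all revenues, prices and costs by that constant. It changes neither the decisions nor $B$. Every instance can therefore be scaled to satisfy $p(k)\ge S|R|^2g(k,r)$, although scaling up increases $B_0$. Assuming only $\kappa\ge1$, we have $B\le B_0+\ln(S|R|)$.
- *One resource and unsplit requests.* If $S=|R|=1$, the two normalizations coincide, and we obtain the theorem of [7] unchanged.
- *Permanent requests.* These are modeled by a single slot, so $\overline L=1$. If also $S=|R|=1$ and revenue is proportional to consumption, then $v_\ell/a_j=\kappa$. The right side of (4) can then be replaced by $e$, and the algorithm is $\left[\frac{e-1}e,1+2\varepsilon\right]$-competitive.
- *Equal prices.* Suppose that $\kappa\ge1$ and that, at each acceptance, the cells used by the request in any one slot have a common price. Then $m_\ell\ge\delta_j|R|\,\underline G N(\ell)$ for each cell $j$ used, so $\delta_j<\overline L\,\overline P/(\underline G|R|)$. The right side of (4) can then be replaced by $e^{B_0}$.

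The derivation in [7, Section IV-C] moves a single price outside a sum over locations and resources. That step is valid for equal prices, but not in general, as we show next.

## V. Limits on the Guarantee

When $\kappa=1$, both constructions below satisfy even the stronger condition $\min_kp(k)\ge|R|\max_{k,r}g(k,r)$ that also appears in [7].

### A. Tightness for the Allocator

If only one cell is scarce, its price alone must rise to the whole revenue of a request before the algorithm starts rejecting.

*Proposition 5.1:* For all positive integers $S,|R|,\overline L$ and every $\kappa>0$, there are instances with these parameters and arbitrarily small $\varepsilon$ on which the allocator reaches utilization at least $B$. On these instances

$$
B=\ln\big(1+(e-1)S|R|\overline L\big),\qquad B_0=\ln\big(1+(e-1)\kappa\overline L\big).
$$

So the bound $B_0$ fails on them whenever $\kappa<S|R|$.

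*Proof:* Take two locations, $\overline L$ slots, and one class with $g\equiv1$ and $p=\kappa|R|$. Each request occupies all the slots and has a single mapping, with one VM at the first location and $S-1$ at the second. This gives the stated values of $B$ and $B_0$. One cell $j$ at the first location has capacity $C$, and all other cells have capacity $D\ge SC$. Thus $\varepsilon=1/C$.

Send $n=\lceil BC\rceil$ requests, and suppose that the first $h<n$ have been accepted. Here $b=\kappa a$ and $h<BC$, so

$$
\delta_j=\gamma\kappa\big((1+1/C)^h-1\big)<\gamma\kappa(e^B-1)=\kappa S|R|\overline L=v_\ell .
$$

Every other price is at most $\gamma\kappa((1+S/D)^n-1)$, which tends to $0$ as $D\to\infty$. Since $a_j=1$ and there are finitely many values of $h$, a large enough $D$ ensures that the next request is always accepted. Hence $U_j=n/C\ge B$. ∎

For example, take $|R|=2$ and $S=\overline L=\kappa=1$. Then $B_0=1$, but the utilization is at least $\ln(2e-1)\approx1.49$. The same values arise with one resource and $S=2$.

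### B. Other Online Algorithms

Changing the algorithm does not restore the original guarantee. The construction below adapts the halving adversary for online packing of Buchbinder and Naor [4] to strictly positive requirements.

*Proposition 5.2:* Let $d$ be a positive integer and $\beta\in(0,1]$. Any deterministic online algorithm that always earns at least $\beta Z^*$ reaches utilization at least $\beta d/4$ on some instance with $S=\overline L=\kappa=1$, $|R|=2^d$ and $B_0=\ln(1+(e-1)d)$. The size $\varepsilon$ can be made arbitrarily small.

*Proof:* Use one location, one slot and single-VM requests. The resources are the binary strings of length $d$, and the classes are the nonempty binary strings of length at most $d$. Set $g(k,r)=d$ if $k$ is a prefix of $r$, and $g(k,r)=1$ otherwise. Every class has revenue $d|R|$, and every cell has capacity $2dC$ for a positive integer $C$. The parameters are then as stated, with $\varepsilon=1/(2C)$.

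Start with the empty string $s$ and play $d$ rounds. In each round, send $C$ requests of class $s0$ and $C$ of class $s1$. Replace $s$ by whichever of the two classes had more requests accepted, breaking ties arbitrarily, and call the other class *discarded*.

No discarded class is a prefix of another, so each resource has at most one of them as a prefix. Accepting all $dC$ requests of the discarded classes thus puts load at most $dC+(d-1)C<2dC$ on each cell, which is feasible. The online algorithm must therefore accept at least $\beta dC$ requests.

At least half of the accepted requests have a class that is a prefix of the final string $s$. The load on resource $s$ is then at least $\beta d^2C/2$, and its utilization is at least $\beta d/4$. ∎

For $\beta=(e-1)/e$ and $d=32$, the utilization exceeds $5$, while $B_0<4.1$. As $d$ grows, $B_0=O(\log d)$, so no constant multiple of $B_0$ is achievable either. On these instances $B=O(d)$, which is optimal up to a constant factor.

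## VI. Related Work

Admission control with exponentially growing prices goes back to Awerbuch, Azar and Plotkin [2]. Buchbinder and Naor [4] developed the primal-dual treatment, and the affine price update with a constant tending to $1/(e-1)$ appears in Buchbinder, Jain and Naor [3]. The model and algorithm studied here are due to Hao et al. [7]. Our remarks concern the conference text of [7]; we have not examined its journal version.

Apart from [7], the closest proof we know is that of Even, Medina, Schaffrath and Schmid [6, Theorem 2]. It gives half the optimal revenue with logarithmic overload for a related algorithm. Amidu, Elbassioni and Gabor [1] use the same method for requests with departures. These proofs, like that of [7], write down a dual program, maintain a variable for each request, check dual feasibility, and compare primal and dual increments. They then verify an exponential invariant for the prices by induction. Here (3) replaces the first four steps and (4) replaces the last. The multidimensional bound of [1] contains the ratio of a request's total demand to its smallest nonzero demand, which plays a role similar to our factor $S|R|$.

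The ingredients of the short proof are not new. Eden, Feldman, Fiat and Segal [5] removed the dual program from the analysis of RANKING by arguing directly with prices and utilities, and Niazadeh and Udwani [9] survey LP-free certificates for online allocation. Like the argument in [5], chain (3) can be read as weak duality carried out directly, though it needs no utility or certificate variables. Its first step is the sign comparison from the Neyman–Pearson lemma [8], and its last step is the increment calculation of [3], [7]. The geometric growth of prices and the use of the last accepted request are standard [2], [3], [4]. Our contributions are the reduction of the analysis to (3) and (4), the corrected bound, and the proof that the correction is needed.

## VII. Conclusion

Two short chains of inequalities show that the Online VM Allocator earns at least $(e-1)/e$ of the fractional optimum with utilization at most $(1+\varepsilon)B+\varepsilon$. For small requests, this gives the guarantee stated in [7] once revenues are normalized so that $p(k)\ge S|R|^2g(k,r)$. The factor $S|R|^2$ cannot be lowered for this algorithm. With the original factor $|R|$, no deterministic online algorithm meets that guarantee on all instances.

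## References

[1] Y. Amidu, K. Elbassioni, and A. F. Gabor, "Online Multiple Resource Allocation Problems with Departures via the Primal-Dual Approach", arXiv:2510.04737, 2025.

[2] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-Competitive On-Line Routing", FOCS, pp. 32–40, 1993.

[3] N. Buchbinder, K. Jain, and J. Naor, "Online Primal-Dual Algorithms for Maximizing Ad-Auctions Revenue", ESA, 2007.

[4] N. Buchbinder and J. Naor, "Online Primal-Dual Algorithms for Covering and Packing", Mathematics of Operations Research, Vol. 34, No. 2, 2009.

[5] A. Eden, M. Feldman, A. Fiat, and K. Segal, "An Economic-Based Analysis of RANKING for Online Bipartite Matching", arXiv:1804.06637, 2018.

[6] G. Even, M. Medina, G. Schaffrath, and S. Schmid, "Competitive and Deterministic Embeddings of Virtual Networks", arXiv:1101.5221, 2011.

[7] F. Hao, M. Kodialam, T. V. Lakshman, and S. Mukherjee, "Online Allocation of Virtual Machines in a Distributed Cloud", INFOCOM, 2014.

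[8] J. Neyman and E. S. Pearson, "On the Problem of the Most Efficient Tests of Statistical Hypotheses", Philosophical Transactions of the Royal Society A, Vol. 231, pp. 289–337, 1933.

[9] R. Niazadeh and R. Udwani, "Modern Primal-Dual Frameworks for Prior-Free Online Resource Allocation", arXiv:2606.15501, 2026.
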